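\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bG}{\overline{\Gamma}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{The exact price of recursion in kernel regression,\\ and why semi-recursive estimators are needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{Abstract}: A recursive regression estimator stores only its current value, while a semi-recursive one also stores an estimate of the design density. We determine when this second number is necessary, and what recursion costs. The results cover every update $r_n=r_{n-1}+\psi_n(X_n,Y_n-r_{n-1})$ with arbitrary measurable $\psi_n$. If the smoothness $s$ exceeds half the dimension $d$, each such recursion has a single gain constant, which gives a sharp lower bound on its risk under every design. Hence none attains the optimal rate for all design densities. For a known design we find the exact minimax constant among all these recursions. When $s=2$ and $d=1$ it is $1.028$ times that of the best Nadaraya--Watson estimator, and a semi-recursive estimator attains it under every design. The threshold is sharp: for $s<d/2$, a nonlinear recursion attains the optimal rate for all designs. The same proof shows that stochastic approximation which keeps only its iterate loses exactly the factor $(\kappa+1)^2/(4\kappa)$ when the slope is known up to a factor $\kappa$.\\

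\noindent\textit{Key words and phrases:} Nonparametric regression; Stochastic approximation algorithm; Minimax risk; Optimal kernel.\\
{\bf Mathematics Subject Classification (2020)} Primary 62G08, 62L20, 62C20.

\section{Introduction}

When observations arrive as a stream, one wants an estimator that is revised as each of them comes in and never looks at it again. Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent copies of $(X,Y)$, where $X\in\mathbb{R}^d$ has density $f$. We estimate $r(u)=\E(Y\mid X=u)$ at a fixed point, taken to be the origin. \citet{Rev77} applied the procedure of \citet{Rob51} to this problem. With stepsizes $\gamma_n$, bandwidths $h_n$ and $K_h(u)=h^{-d}K(u/h)$, his estimator is
\begin{equation}\label{eq:rev}
r_n=r_{n-1}+\gamma_nK_{h_n}(X_n)\,(Y_n-r_{n-1}).
\end{equation}
It stores nothing but its own value. \citet{Mok09} studied it for regularly varying stepsizes, $d=1$ and twice differentiable $r$. They found that the optimal rate calls for $\gamma_n\sim c_0/n$ with $c_0f(0)>2/5$, a condition on the unknown density.

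The usual remedy is a second recursion. One can average the iterates, or use the semi-recursive estimator of \citet{Sla16}, a ratio of two stochastic approximation algorithms. When both have the same stepsize, this ratio satisfies
\begin{equation}\label{eq:semi}
r_n=r_{n-1}+\frac{\gamma_n}{f_n}K_{h_n}(X_n)\,(Y_n-r_{n-1}),\qquad
f_n=(1-\gamma_n)f_{n-1}+\gamma_nK_{h_n}(X_n).
\end{equation}
Slaoui optimized its stepsize and bandwidth, and obtained a risk $1.06$ times that of the nonrecursive Nadaraya--Watson estimator.

These results tune a given formula. They do not say whether the second recursion is needed, or how much of the loss is due to recursion itself. We answer both questions for the class of all estimators
\begin{equation}\label{eq:rec}
r_n=r_{n-1}+\psi_n(X_n,\,Y_n-r_{n-1}),
\end{equation}
where the $\psi_n$ are arbitrary measurable functions. This is the general form of an update that sees only the current estimate and the new observation, and that commutes with a change of origin for $Y$. It includes any kernels, bandwidths and stepsizes, regularly varying or not, as well as clipped, signed and implicit steps. Some restriction of this kind is unavoidable, since an unrestricted real number can hide any amount of data in its digits \citep{Cov69}.

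For smoothness $s$, the optimal mean squared error is of order $n^{-\alpha}$, where $\alpha=2s/(2s+d)$. We prove that if $s>d/2$, every recursion (\ref{eq:rec}) has a \emph{gain} $c_0$ with the following property. Under every design $f$, its maximal risk is asymptotically at least $\Phi(c_0f(0))$ times that of the best Nadaraya--Watson estimator, where
\begin{equation}\label{eq:Phi}
\Phi(c)=\frac{(c+1-\alpha)^2}{(2c-\alpha)^{\alpha}\,(c+1-\alpha/2)^{2-2\alpha}}\quad\text{if } c>\frac\alpha2,
\qquad \Phi(c)=\infty\quad\text{otherwise}.
\end{equation}
Every finite value of this bound is attained. So the condition found for (\ref{eq:rev}) binds all recursions, and none has the optimal rate for all designs. For $s<d/2$ the conclusion fails: a nonlinear recursion can learn the design density without a second stored number.

Let us describe the closest earlier work. For $\alpha=1$, (\ref{eq:Phi}) is the variance formula $c^2/(2c-1)$ of \citet{Chu54} for linear steps $c/n$. \citet{Abd73} and \citet{Anb73} allowed a fixed nonlinear transformation of the observations. Efficiency with an unknown slope was obtained by storing an estimate of the slope \citep{Ven67} or an average of the iterates \citep{Pol92}. In the other direction, \citet{Ge19} showed that for least squares with condition number $\kappa$, linear steps chosen without knowing the horizon lose a factor of order $\kappa/\log\kappa$ infinitely often. Our Theorem~\ref{th:RM} finds the exact factor for root finding, for linear and nonlinear steps alike. \citet{Hal94} computed efficiencies of linear on-line density estimators. Lower bounds on memory, such as those of \citet{Qua22} and those surveyed by \citet{Ber23}, concern the number of bits or states, and do not separate one stored real number from two.

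The main new tool is a coupling which shows that any recursion with the optimal rate responds linearly to small perturbations. We combine it with two classical ideas: comparing shifted limit laws, as in \citet{Haj70}, and reducing to a hardest one-dimensional subproblem, as in \citet{Don91}.

Section~\ref{sec:main} states the main results. Section~\ref{sec:app} applies them to second-order smoothing and to the Robbins--Monro problem. Section~\ref{sec:concl} concludes, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Assumptions and main results}\label{sec:main}

Fix $s>0$ and put
\[
a=\frac1{2s+d},\qquad \alpha=2sa=1-ad,\qquad \beta=\frac sd .
\]
We write $|u|$ for the Euclidean norm, $\omega$ for the volume of the unit ball, and $\|\cdot\|$ for the norm of $L^2(\mathbb{R}^d)$.

\begin{defi}
A \emph{recursive estimator} is a sequence (\ref{eq:rec}), where $r_0$ is a constant and the $\psi_n$ are real Borel functions.
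\end{defi}

\begin{defi}
A \emph{profile} of a class $\cC$ of regression functions is a bounded Borel function $H$ with compact support and $H(0)>0$, such that $\pm h^sH(\cdot/h)\in\cC$ for all small $h>0$.
\end{defi}

If $H$ is a profile, so is $b^sH(\cdot/b)$ for every $b>0$. We use the following assumptions.
\begin{description}
\item[(A1)] $X$ takes values in $[-1,1]^d$, where its density $f$ is continuous and positive. Such an $f$ is called a \emph{design}.
\item[(A2)] $Y=r(X)+\xi$, where $\xi$ is standard normal and independent of $X$.
\item[(A3)] $r$ belongs to a class $\cC$ which contains the zero function and has a profile.
\end{description}
Every H\"older ball of order $s$ satisfies (A3). So does the class
\[
\Sigma(s,L)=\left\{r:\ |r(0)|\le1,\ |r(u)-r(0)|\le L|u|^s\ \text{for all }u\right\},
\]
for which we compute exact constants. It is the class of \citet{Sac78} without its polynomial terms, so our lower bounds hold for their class too. The quality of an estimator under the design $f$ is measured by
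\[
\cR(f)=\limsup_{n\to\infty}\ n^{\alpha}\sup_{r\in\cC}\E\left(r_n-r(0)\right)^2 .
\]
The estimator has the optimal rate under $f$ when $\cR(f)<\infty$. For $\cC=\Sigma(s,L)$ our unit of comparison is
\[
\cR_0(f)=\left(\frac{s+d}{s\,\omega f(0)}\right)^{\alpha}\left((1-\alpha)L^2\right)^{1-\alpha}.
\]
This is the constant of the Nadaraya--Watson estimator with the optimal kernel, proportional to $(1-|u|^s)_+$, and the optimal bandwidth. For $s=2$ and $d=1$ it is the linear minimax constant of \citet{Fan93}.

We begin with the estimators that will attain our bounds. Let $K$ be a bounded kernel with compact support and $\int K=1$, and let $c>\alpha/2$ and $z>0$. Set $r_0=0$ and
\begin{equation}\label{eq:est}
r_n=r_{n-1}+\frac{c}{n\widehat f_{n-1}}\,K_{\widehat h_n}(X_n)\,(Y_n-r_{n-1}),\qquad
\widehat h_n=z\,\big(n\widehat f_{n-1}\big)^{-a}.
\end{equation}
In the \emph{recursive version}, $\widehat f_n$ is the constant $f(0)$; this is (\ref{eq:rev}) tuned to one design. In the \emph{semi-recursive version}, $\widehat f_n$ is the projection on $[1/\log(n+3),\log(n+3)]$ of
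\[
f_n=\left(1-n^{-1}\right)f_{n-1}+\omega^{-1}n^{-3/4}\,\one\{|X_n|^d\le n^{-1/4}\},\qquad f_0=0 .
\]
Like (\ref{eq:semi}), it stores two numbers and needs no knowledge of $f$.

\begin{prop}[Variance and maximal bias]\label{prop:risk}
Let (A1) and (A2) hold, and let $\cC=\Sigma(s,L)$. For both versions of (\ref{eq:est}),
\[
\cR(f)=f(0)^{-\alpha}\left\{\frac{c^2\|K\|^2}{(2c-\alpha)z^d}+L^2z^{2s}\left(\int|u|^s|W(u)|\,du\right)^2\right\},
\]
where $W(u)=c\int_0^1t^{c+ad-1}K(t^au)\,dt$.
\end{prop}

The next theorem is our main result. For a profile $H$ and $c>0$, let
\[
H^{[c]}(u)=\int_1^\infty t^{-c-1}H(t^au)\,dt .
\]

\begin{theor}[Every recursion has a gain]\label{th:gain}
Let (A1)--(A3) hold and let $s>d/2$. For every recursive estimator there is a constant $c_0>0$ with the following property. If $f$ is a design with $\cR(f)<\infty$, then $c=c_0f(0)$ exceeds $\alpha/2$, and every profile $H$ satisfies
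\begin{equation}\label{eq:main}
\cR(f)\ \ge\ \frac{H(0)^2}{1+(2c-\alpha)\,f(0)\,\|H^{[c]}\|^2}.
\end{equation}
\end{theor}

\begin{coro}[One stored number is not enough]\label{cor:no}
Under the assumptions of Theorem~\ref{th:gain}, no recursive estimator has the optimal rate under all designs. Moreover, there is $C>0$, depending only on $\cC$, $s$ and $d$, such that if $\cR(f_*)<\infty$ for one design $f_*$, then $\cR(f)\ge C f_*(0)^{-\alpha}$ for every design $f$.
\end{coro}

The risk of the semi-recursive estimator decreases like $f(0)^{-\alpha}$. By contrast, a recursive estimator that works for a sparse design is held to the accuracy of that design, however dense the true design is.

We now optimize (\ref{eq:main}). For $c>\alpha/2$ let $q=c/(1-\alpha)$, so that $q>\beta$, and set
\begin{equation}\label{eq:kq}
k_q(w)=(q+1)(q-\beta)-q(q+\beta+1)\,w^{\beta}+\beta(2q+1)\,w^{q},\qquad 0\le w\le1 .
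\end{equation}
Let $K^{(c)}$ be the multiple of $k_q(|u|^d)\one\{|u|\le1\}$ with integral one. Differentiating (\ref{eq:Phi}) shows that $\Phi$ decreases up to a point $c^*$ and then increases. The number $c^*+1-\alpha$ is the positive root of $x^2=(1-\alpha/2)(x+1)$.

\begin{theor}[Exact minimax constant]\label{th:exact}
Let (A1) and (A2) hold, and let $\cC=\Sigma(s,L)$ with $s>d/2$.
\begin{enumerate}
\item Every recursive estimator satisfies $\cR(f)\ge\Phi(c_0f(0))\,\cR_0(f)$ for all designs $f$, where $c_0$ is the constant of Theorem~\ref{th:gain}.
\item For each $c>\alpha/2$ there is $z>0$, not depending on $f$, such that both versions of (\ref{eq:est}) with $K=K^{(c)}$ satisfy $\cR(f)=\Phi(c)\,\cR_0(f)$.
\end{enumerate}
In particular, the minimum of $\cR(f)$ over all recursive estimators is $\Phi(c^*)\cR_0(f)$. One semi-recursive estimator attains this value under all designs at once.
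\end{theor}

Suppose now that $f(0)$ is only known to lie in an interval $[b_0,\kappa b_0]$, with $b_0>0$. Let $P(\kappa)$ be the infimum, over recursive estimators, of the supremum of $\cR(f)/\cR_0(f)$ over these designs.

\begin{coro}[Price of an uncertain design]\label{cor:kappa}
Under the assumptions of Theorem~\ref{th:exact},
\[
P(\kappa)\ge\inf_{c>0}\max\{\Phi(c),\Phi(\kappa c)\},\qquad\text{and}\qquad
P(\kappa)\sim\left(\frac{\alpha\kappa}{4}\right)^{\alpha}\quad\text{as }\kappa\to\infty .
\]
\end{coro}

The last result of this section shows that the threshold $d/2$ cannot be lowered.

\begin{theor}[Low smoothness]\label{th:low}
Let (A1) and (A2) hold, and let $\cC=\Sigma(s,L)$ with $s<d/2$. There is a recursive estimator such that $\cR(f)<\infty$ for every design $f$.
\end{theor}

This estimator is not meant for practical use. After each observation close to the origin it jumps far from its target, and it uses the jump as a temporary memory while it measures the design density. The jumps are rare enough to be harmless in mean square when $s<d/2$.

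\section{Applications}\label{sec:app}

\subsection{Second-order smoothing on the line}

Take $s=2$ and $d=1$, as in \citet{Sla16}, so that $\alpha=4/5$. With the Epanechnikov kernel and $c=1$, Proposition~\ref{prop:risk} returns his factor $2^{-4/5}(5/3)^{6/5}=1.060$. Theorem~\ref{th:exact} gives
\[
c^*=\frac{1+\sqrt{69}}{10}=0.931,\qquad \Phi(c^*)=1.028,
\]
and an optimal kernel proportional to
\[
15-\big(19+2\sqrt{69}\big)u^2+\big(4+2\sqrt{69}\big)|u|^{(1+\sqrt{69})/2},\qquad |u|\le 1 .
\]
This kernel is negative for $0.77<|u|<1$. Old observations were smoothed with bandwidths that have since become too large, and the negative lobes use new observations to cancel the weight left outside the current window.

Table~\ref{tab} evaluates the lower bound of Corollary~\ref{cor:kappa}. For large $\kappa$, $P(\kappa)\sim(\kappa/5)^{4/5}$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
$\kappa$ & $1$ & $2$ & $10$ & $100$ & $1000$\\ \hline
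Any recursive estimator, at least & $1.028$ & $1.10$ & $2.18$ & $11.2$ & $69$\\
Semi-recursive estimator (\ref{eq:est}) & $1.028$ & $1.028$ & $1.028$ & $1.028$ & $1.028$\\ \hline
\end{tabular}
\caption{Worst value of $\cR(f)/\cR_0(f)$ when $f(0)$ is known up to a factor $\kappa$.}\label{tab}
\end{table}

\subsection{The Robbins--Monro problem with an unknown slope}

We seek a root $x^*\in[-1,1]$ from noisy values of a linear function with unknown slope $\lambda>0$. A procedure that keeps only its iterate and commutes with translations has the form
\begin{equation}\label{eq:RM}
x_n=x_{n-1}+\psi_n\big(\lambda(x^*-x_{n-1})+\xi_n\big),\qquad x_0=0,
\end{equation}
where the $\xi_n$ are independent standard normal variables. This covers stochastic gradient descent on a quadratic, with any schedule and any nonlinear treatment of the gradient. Put
\[
\cR(\lambda)=\limsup_{n\to\infty}\ n\lambda^2\sup_{|x^*|\le1}\E(x_n-x^*)^2 .
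\]
The efficient value is $1$, and averaging the iterates attains it for every $\lambda$ \citep{Pol92}.

\begin{theor}[Price of keeping only the iterate]\label{th:RM}
For any Borel functions $\psi_n$ there is $c_0>0$ such that, for all $\lambda>0$,
\[
\cR(\lambda)\ge\frac{(c_0\lambda)^2}{(2c_0\lambda-1)_+},
\]
where division by zero gives $\infty$. In particular, no procedure (\ref{eq:RM}) has the rate $1/n$ for all slopes, and for $\lambda_0>0$ and $\kappa\ge1$,
\[
\min_{(\psi_n)}\ \sup_{\lambda_0\le\lambda\le\kappa\lambda_0}\cR(\lambda)=\frac{(\kappa+1)^2}{4\kappa}.
\]
\end{theor}

Thus every procedure (\ref{eq:RM}) is matched or beaten, for all slopes at once, by the original linear steps $c_0/n$ for some $c_0$.

\section{Conclusion}\label{sec:concl}

When $s>d/2$, the second recursion of a semi-recursive estimator cannot be replaced by any choice of stepsize, bandwidth, kernel or nonlinear update. With it, one attains under every design the exact constant that a recursive estimator can reach when the design is known. For second-order smoothing on the line, this constant exceeds the Nadaraya--Watson one by $2.8\%$. When $s<d/2$, the second recursion is not needed for the rate. The boundary case $s=d/2$ and the exact value of $P(\kappa)$ for finite $\kappa>1$ remain open.

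\appendix
\section{Proofs}\label{sec:proofs}

We use the notation
\[
\eps_k=k^{-\alpha/2},\qquad \eps=\eps_N,\qquad \ell=\log N,\qquad \|g\|_f^2=\E g(X)^2,\qquad H_N(u)=H(N^au).
\]
Unless stated otherwise, limits are taken as $N\to\infty$. Constants $C$ may depend on the estimator, the design and other fixed parameters, but not on $N$. \emph{Divergence} means Kullback--Leibler divergence. For a profile $H$, the functions $\pm\eps H_N$ belong to $\cC$ for large $N$, and $N\|\eps H_N\|_f^2=O(1)$. The condition $s>d/2$ means $\alpha>1/2$, which gives
\begin{equation}\label{eq:small}
N\eps^4\ell^{8}\to0 .
\end{equation}

In Sections~\ref{sec:lemmas} and~\ref{sec:gain} we assume $s>d/2$ and fix a recursive estimator and a design with $\cR(f)<\infty$. We write $\theta_k$ for the estimator $r_k$ when $r=0$, so that $\E\theta_k^2\le C\eps_k^2$. Then $\theta_k=\theta_{k-1}+\psi_k(Z_k)$ with $Z_k=(X_k,\xi_k-\theta_{k-1})$. Let $Q$ be the law of $(X,\xi)$. Given the past, $Z_k$ has density $\varphi_{-\theta_{k-1}}$ with respect to $Q$, where
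\[
\varphi_\mu(u,y)=\exp(\mu y-\mu^2/2).
\]

\subsection{Technical lemmas}\label{sec:lemmas}

\begin{lemma}[Large increments are rare]\label{L:rare}
For $k\ge2$ there are Borel sets $G_k\subset\{(u,y):|y|\le\log k\}$ on which $\psi_k$ oscillates by at most $C\eps_k/\log k$, and such that $\zeta_k=Q(G_k^c)$ satisfies
\[
\sum_{N/2<k\le N}\zeta_k\le CN\eps^2\ell^2 .
\]
The same sets have these properties under every design.
\end{lemma}

\begin{proof}
Cut $(N/2,N]$ into $O(N\eps^2)$ blocks $J$ of length at most $\iota/\eps^2$, where $\iota>0$ is a small constant. By the chain rule, the divergence of the law of $(Z_k)_{k\in J}$ from $Q^{\otimes J}$ is at most $\frac12\sum_J\E\theta_{k-1}^2\le C\iota$. By Pinsker's inequality, their total variation distance is at most $1/8$ if $\iota$ is small.

The sum $\sum_J\psi_k(Z_k)$ is a difference of two values of $\theta$, so its second moment is at most $C\eps^2$. For small $\iota$, its characteristic function therefore has modulus at least $3/4$ on $[0,\iota/\eps]$. Let $\phi_k$ be the characteristic function of $\psi_k$ under $Q$. On the same interval we get $\prod_J|\phi_k|\ge1/2$, and hence $\sum_J(1-|\phi_k|^2)\le\log4$.

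Now $|\phi_k|^2$ is the characteristic function of the difference $\widetilde\psi_k$ of two independent copies of $\psi_k$. Average over $[0,\iota/\eps]$ and use $1-x^{-1}\sin x\ge\min(x^2,1)/7$. This gives
\[
\sum_J\E\min\big(\widetilde\psi_k^2/\eps^2,1\big)\le C .
\]
If $m_k$ is a median of $\psi_k$, then $Q(|\psi_k-m_k|>t)\le2\PP(|\widetilde\psi_k|>t)$. So the sets
\[
G_k=\{|\psi_k-m_k|\le\eps_k/\log k,\ |y|\le\log k\}
\]
satisfy $\sum_J\zeta_k\le C\ell^2$, and it remains to add up the blocks. The last assertion holds because the ratio of two designs is bounded.
\end{proof}

Let $\overline\psi_k$ be the conditional mean of $\psi_k$ on $G_k$ under $Q$ (zero if $Q(G_k)=0$). Define
\[
\chi_k=(\psi_k-\overline\psi_k)\one_{G_k},\qquad v_k=\E\chi_k(X,\xi)^2,\qquad \Gamma_k(u)=\E[\xi\,\chi_k(u,\xi)],
\]
\[
\langle\Gamma_k,g\rangle=\E[\Gamma_k(X)g(X)],\qquad \bG_k=\langle\Gamma_k,1\rangle,\qquad A_{k,j}=\prod_{k<i\le j}(1-\bG_i).
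\]
The function $\Gamma_k$ plays the part of $\gamma_kK_{h_k}$ in (\ref{eq:rev}). We have $\int\chi_k\,dQ=0$ and $|\chi_k|\le C\eps_k/\log k$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|\langle\Gamma_k,g\rangle|\le\sqrt{v_k}\,\|g\|_f,\qquad
\E\big|\E[\xi\one_{G_k}\mid X]\big|\le\sqrt{Q(G_k)\,\zeta_k}.
\end{equation}
For the second bound, note that the inner expectation is a conditional covariance, so its square is at most $Q(G_k\mid X)\,Q(G_k^c\mid X)$.

Consider intervals $(n,n']\subset(\eta N,N]$ indexed by $N$, with $\eta\in(0,1)$ fixed. We call them \emph{tame} if
\[
\sum_{n<k\le n'}v_k=O(\eps^2)\qquad\text{and}\qquad\max_{n<j\le n'}\Big|\sum_{n<k\le j}\bG_k\Big|=O(1).
\]
In that case $\log A_{k,j}=-\sum_{k<i\le j}\bG_i+o(1)$ is bounded for $n\le k\le j\le n'$, because $\bG_i^2\le v_i$. The next two lemmas also hold along any subsequence of $N$.

\begin{lemma}[Linear response]\label{L:resp}
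Let $(n,n']$ be tame and fix $M>0$. Let the function $g$ and the numbers $t_k$, which may depend on $N$, satisfy
\[
\sup|g|=O(\eps),\qquad N\|g\|_f^2=O(1),\qquad \max_k|t_k|=O(1/\eps).
\]
Let $\theta'_n$ be a random variable such that $(\theta_n,\theta'_n)$ is independent of the later observations. On an enlarged probability space there is a random variable $\theta'_{n'}$ with two properties.
\begin{enumerate}
\item[(i)] Consider the law obtained by running (\ref{eq:rec}) from $\theta'_n$ over $(n,n']$ with regression function $g$. The divergence of the law of $\theta'_{n'}$ from it is at most $\frac12\sum_kt_k^2v_k+o(1)$.
\item[(ii)] On the event $\{|\theta'_n-\theta_n|\le M\eps\}$,
\[
\theta'_{n'}-\theta_{n'}=A_{n,n'}(\theta'_n-\theta_n)+\sum_{n<k\le n'}A_{k,n'}\big(\langle\Gamma_k,g\rangle+t_kv_k\big)+o_{\PP}(\eps).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{eq:CS}) and tameness, there is a constant $M'$ such that, on the event in (ii), the main term in (ii) is at most $(M'-1)\eps$ in absolute value, also with $n'$ replaced by any $j\in[n,n']$.

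\emph{The coupling.} We construct $\theta'_k=\theta'_{k-1}+\psi_k(Z'_k)$ and write $D_k=\theta'_k-\theta_k$. At step $k$ put
\[
p=\varphi_{-\theta_{k-1}},\qquad p'=\varphi_{g(u)-\theta'_{k-1}},\qquad \Delta(u)=g(u)-D_{k-1}.
\]
Here $p'$ is the density that $Z'_k$ would have under the regression function $g$. We stop the coupling at once if $|D_n|>M\eps$, and otherwise as soon as $|D_k|>M'\eps$. After stopping, $Z'_k$ is drawn from $p'$. Before stopping, $|\Delta|\le C\eps$, and there are two cases.

If $|\theta_{k-1}|>\ell^{-2}$, take $Z'_k=Z_k$. This case has probability at most $C\eps^2\ell^4$.

If $|\theta_{k-1}|\le\ell^{-2}$, let $\overline m$ be the conditional mean of $\Delta(u)y$ on $G_k$ under $Q$, and put
\[
\sigma=\big(\Delta(u)y-\overline m\big)\one_{G_k}+t_k\chi_k .
\]
Then $\int\sigma\,dQ=0$ and $|\sigma|\le C/\ell$. On $G_k$, both $p$ and $p'$ equal $1+O(1/\ell)$. So $p+\sigma$ is a probability density for large $N$. We give $Z'_k$ this density by a maximal coupling: with probability $\sigma_-(Z_k)/p(Z_k)$ we draw $Z'_k$ from the density proportional to $\sigma_+$, and otherwise we set $Z'_k=Z_k$.

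\emph{Proof of (ii).} When $Z_k\neq Z'_k$, both lie in $G_k$. So in the second case $D_k-D_{k-1}=\chi_k(Z'_k)-\chi_k(Z_k)$. Its conditional mean is
\[
\int\sigma\chi_k\,dQ=\langle\Gamma_k,g\rangle-\bG_kD_{k-1}+t_kv_k,
\]
and its conditional second moment is at most $2\int|\sigma|\chi_k^2\,dQ\le Cv_k/\ell$. Until stopping, therefore,
\[
D_k=(1-\bG_k)D_{k-1}+\langle\Gamma_k,g\rangle+t_kv_k+U_k+\rho_k .
\]
The $U_k$ are martingale differences with $\sum\E U_k^2\le C\eps^2/\ell$. The term $\rho_k$ removes the drift in the first case, so by (\ref{eq:CS}) and (\ref{eq:small}),
\[
\sum_k\E|\rho_k|\le C\eps^2\ell^4\sum_k\big(\eps\sqrt{v_k}+v_k/\eps\big)\le C\eps\,\big(\sqrt N\eps^3+\eps^2\big)\ell^4=o(\eps).
\]
Solve this linear recursion, write $A_{k,j}=A_{n,j}/A_{n,k}$, and apply Doob's inequality. The $U_k$ and $\rho_k$ contribute $o_\PP(\eps)$, uniformly up to the stopping time. By the choice of $M'$, the probability of stopping after time $n$ tends to zero. This proves (ii).

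\emph{Proof of (i).} By the chain rule and convexity, it suffices to bound the sum of the expected divergences from $p'$ of the law of $Z'_k$ given the past of both chains. Steps after stopping contribute nothing. A step of the first case contributes $\frac12\|\Delta\|_f^2$, for a total of at most $CN\eps^4\ell^4=o(1)$.

In the second case, use $x\log x-x+1\le(x-1)^2/(2\min(x,1))$ to bound the divergence by
\[
\frac12\int\frac{(p+\sigma-p')^2}{\min(p+\sigma,\,p')}\,dQ .
\]
Outside $G_k$ we have $\sigma=0$, and the integrand is at most $C\eps^2(1+y^2)\exp(C|y|/\ell^2)$. Splitting at $|y|=\ell$ bounds this part by $C\eps^2\ell^2\zeta_k+O(N^{-2})$.

On $G_k$ the denominator is $1+O(1/\ell)$, and the mean value theorem gives
\[
p+\sigma-p'=t_k\chi_k-\overline m+O\big(\eps\ell^2(|\theta_{k-1}|+\eps)\big).
\]
By (\ref{eq:CS}), $\overline m^2Q(G_k)\le C\eps^2\zeta_k$. So the last two terms have expected squared norm on $G_k$ at most $C\eps^2\zeta_k+C\eps^4\ell^4$. By Lemma~\ref{L:rare} and (\ref{eq:small}), all these errors have sum $o(1)$ over $k$. Since $\sum t_k^2v_k$ is bounded, Minkowski's inequality gives (i).
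\end{proof}

\begin{lemma}[Variance]\label{L:var}
Let $(n,n']$ be tame. If $\theta_{n'}/\eps$ converges in law to $T$ and $\eps^{-2}\sum_{n<k\le n'}A_{k,n'}^2v_k\to V$, then $V\le\Var T$.
\end{lemma}

\begin{proof}
By Fatou's lemma, $\E T^2<\infty$. Apply Lemma~\ref{L:resp} with $g=0$, $\theta'_n=\theta_n$ and $t_k=\tau A_{k,n'}/\eps$, where $\tau>0$ is fixed. Then $\theta'_{n'}/\eps$ converges in law to $T+\tau V$. By lower semicontinuity, the divergence of the law of $T+\tau V$ from that of $T$ is at most $\tau^2V/2$. If $F$ is bounded and has two bounded derivatives, the variational formula for the divergence gives
\[
\tau\,\E F(T+\tau V)-\log\E e^{\tau F(T)}\le\tau^2V/2 .
\]
Divide by $\tau^2$ and let $\tau\to0$, to get $V\,\E F'(T)-\frac12\Var F(T)\le V/2$. Finally take $F(t)=b\tanh(t/b)$ and let $b\to\infty$.
\end{proof}

\begin{lemma}[A priori bound]\label{L:tame}
For every fixed $\eta\in(0,1)$, the intervals $(\eta N,N]$ are tame.
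\end{lemma}

\begin{proof}
It is enough to treat $\eta=1/2$. Put $\overline R=2\cR(f)+1$. For large $N$, the mean squared error at times $\lfloor N/2\rfloor,\ldots,N$ is at most $\overline R\eps^2$ on $\cC$. Choose a profile with $H(0)^2\ge1280\overline R$. Under each of $0$ and $\eps H_N$, the error at any such time exceeds $H(0)\eps/8$ with probability at most $1/20$. Choose $\iota>0$ so small that the laws of $\iota N$ observations under these two functions are within $1/20$ in total variation.

We claim that, for large $N$, every $(n,j]\subset(N/2,N]$ of length at most $\iota N$ satisfies
\[
\sum_{n<k\le j}v_k\le e^{10}\overline R\eps^2\qquad\text{and}\qquad\Big|\sum_{n<k\le j}\bG_k\Big|\le2 .
\]
The lemma follows from the claim. Suppose that it fails along a subsequence, and take $j$ minimal for the given $n$. Since $v_j=o(\eps^2)$ and $\bG_j=o(1)$, the intervals $(n,j]$ are tame, and $A_{k,j}\ge e^{-4-o(1)}$.

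If the first inequality fails infinitely often, Lemma~\ref{L:var} gives $\overline R\ge e^{-8}e^{10}\overline R$ along a further subsequence. This is absurd.

If the second fails infinitely often, apply Lemma~\ref{L:resp} with $g=0$, $t_k=0$ and $M=2H(0)$. Take $\theta'_n$ independent of $\theta_n$, with the law of $r_n$ under $\eps H_N$. The law of $\theta'_j$ is then within $1/20+o(1)$ of that of $r_j$ under $\eps H_N$. So with probability at least $3/4-o(1)$, both $\theta'_n-\theta_n$ and $\theta'_j-\theta_j$ lie between $\frac34H(0)\eps$ and $\frac54H(0)\eps$. By (ii), $|\log A_{n,j}|\le\log(5/3)+o(1)$. This contradicts $|\sum\bG_k|>2$.
\end{proof}

\begin{lemma}[Variance plus squared bias]\label{L:bv}
For a profile $H$ and a rational $\eta\in(0,1)$, put
\[
V_{\eta,N}=\eps^{-2}\sum_{\eta N<k\le N}A_{k,N}^2v_k,\qquad
B_{\eta,N}=\sum_{\eta N<k\le N}A_{k,N}\langle\Gamma_k,H_N\rangle .
\]
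There is a constant $C_1$, not depending on $\eta$, such that
\[
\limsup_{N\to\infty}\left\{V_{\eta,N}+(H(0)-B_{\eta,N})^2\right\}^{1/2}\le\sqrt{\cR(f)}+C_1\sqrt\eta .
\]
\end{lemma}

\begin{proof}
For each $\eta$ both sequences are bounded, by Lemma~\ref{L:tame} and (\ref{eq:CS}). From any subsequence, extract one along which $V_{\eta,N}\to V_\eta$ and $B_{\eta,N}\to B_\eta$ for all rational $\eta$, and along which $r_N/\eps$ converges in law to $T$, $T_+$ and $T_-$ under $0$, $\eps H_N$ and $-\eps H_N$ respectively.

Lemma~\ref{L:var} gives $V_\eta\le\E T^2\le\cR(f)$. For $\eta'<\eta$, (\ref{eq:CS}) gives $|B_\eta-B_{\eta'}|\le C\sqrt{\eta V_{\eta'}}$, where $C$ depends only on $f$ and $H$. So $B_\eta$ has a limit $B$ as $\eta\to0$, and $|B_\eta-B|\le C_1\sqrt\eta$.

Apply Lemma~\ref{L:resp} on $(\eta N,N]$ with $g=\pm\eps H_N$, $t_k=0$ and $\theta'_n=\theta_n$. The laws of the first $\eta N$ observations under $0$ and under $g$ are within $C\sqrt\eta$ in total variation. Hence so are the laws of $T\pm B_\eta$ and $T_\pm$. Letting $\eta\to0$ shows that $T_\pm$ has the law of $T\pm B$. By Fatou's lemma,
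\[
\cR(f)\ge\tfrac12\E(T_+-H(0))^2+\tfrac12\E(T_-+H(0))^2=\E T^2+(H(0)-B)^2\ge V_\eta+(H(0)-B)^2 .
\]
Replacing $B$ by $B_\eta$ gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{th:gain}}\label{sec:gain}

If no design has $\cR(f)<\infty$, there is nothing to prove. Otherwise fix the sets $G_k$ once and for all, and let $f$ be any such design. Take $k_0$ such that $|\bG_k|<1/2$ for $k>k_0$, and put
\[
S_N=\prod_{k_0<k\le N}(1-\bG_k)^{-1},\qquad c=c(f)=\limsup_{N\to\infty}\frac{\log S_N}{\log N}.
\]
Then $A_{k,N}=S_k/S_N$. By Lemma~\ref{L:tame}, $\log S$ has bounded oscillation on $(N/2,N]$, so $c$ is finite. Also $\sum v_k<\infty$, so $\log S_N=\sum_{k_0<k\le N}\bG_k+O(1)$.

\paragraph{Step 1: $c>\alpha/2$ and (\ref{eq:main}) holds.}
We average the inequality of Lemma~\ref{L:bv} over $N$. Fix a profile $H$ and a rational $\eta\in(0,1)$, and define
\[
H^{[c]}_\eta(u)=\int_1^{1/\eta}t^{-c-1}H(t^au)\,dt,\qquad
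J_\eta=\int_1^{1/\eta}t^{\alpha-2c-1}\,dt,\qquad
I_\eta=\frac{f(0)\|H_\eta^{[c]}\|^2}{J_\eta}.
\]
Let $R'=\sqrt{\cR(f)}+(C_1+1)\sqrt\eta$. Choose $\mu,\nu>0$ with $\mu^2+\nu^2=1$ and $\nu>\mu\sqrt{I_\eta}$. By Lemma~\ref{L:bv}, for all $N$ beyond some $N_0$,
\[
\nu\sqrt{V_{\eta,N}}+\mu\,(H(0)-B_{\eta,N})\le R' .
\]
Put $m=c-(1+\alpha)/2$ and $\Lambda_N=\sum_{\eta N<j\le N}j^{2m}$, so that $\Lambda_N\sim J_\eta N^{2c-\alpha}$. Bound $\sqrt{V_{\eta,N}}$ from below by the Cauchy--Schwarz inequality with weights $k^m$. This gives
\begin{equation}\label{eq:lin}
(\mu H(0)-R')\,S_N\le\sum_{\eta N<k\le N}S_k\left\{\mu\langle\Gamma_k,H_N\rangle-\nu\sqrt{v_k}\,k^mN^{\alpha/2}\Lambda_N^{-1/2}\right\}.
\end{equation}

Let $\delta>0$ be small. There are arbitrarily large $N_*$ with $S_{N_*}\ge N_*^{c-\delta}$. Multiply (\ref{eq:lin}) by
\[
\pi_N=N^{-c-1}\exp\big(-2\delta|\log(N/N_*)|\big)
\]
and sum over $N\ge N_0$. The double series converges absolutely, by Lemma~\ref{L:tame} and $S_N=O(N^{c+\delta})$, so we may sum over $N$ first.

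For $k\le N<k/\eta$ we have $\pi_N/\pi_k=(N/k)^{-c-1}(1+O(\delta))$. The map $t\mapsto H(t^a\cdot)$ is continuous in $L^2$, and $f$ is continuous at $0$. Comparing sums with integrals, as $k\to\infty$ and uniformly in $N_*$, we obtain
\begin{align*}
\Big\|\sum_{k\le N<k/\eta}\pi_NH_N\Big\|_f&=\pi_kk^{1-ad/2}\left(\sqrt{I_\eta J_\eta}+O(\delta)+o(1)\right),\\
\sum_{k\le N<k/\eta}\pi_Nk^mN^{\alpha/2}\Lambda_N^{-1/2}&=\pi_kk^{1-ad/2}\left(\sqrt{J_\eta}+O(\delta)+o(1)\right).
\end{align*}
Fix $\delta$ small enough. By (\ref{eq:CS}) and $\nu>\mu\sqrt{I_\eta}$, the total contribution of each $k$ is then nonpositive beyond an index that does not depend on $N_*$. The finitely many other terms are $O(N_*^{-2\delta})$. On the left, the terms with $N_*/2<N\le N_*$ already give $\sum\pi_NS_N\ge N_*^{-\delta}/C$. Letting $N_*\to\infty$, we conclude that $\mu H(0)\le R'$. Optimizing $\mu$ gives
\begin{equation}\label{eq:eta}
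\sqrt{\cR(f)}+(C_1+1)\sqrt\eta\ \ge\ H(0)\,(1+I_\eta)^{-1/2}.
\end{equation}

Suppose that $2c\le\alpha$. Then $J_\eta\to\infty$ as $\eta\to0$. For any $b>1$, Minkowski's inequality and then the Cauchy--Schwarz inequality on $[b,1/\eta]$ give
\[
\|H_\eta^{[c]}\|\le\|H\|\int_1^{1/\eta}t^{-1}\,t^{(\alpha-2c-1)/2}\,dt\le\|H\|\left(C_b+\sqrt{J_\eta/b}\right),
\]
with $C_b$ independent of $\eta$. So $I_\eta\to0$, and (\ref{eq:eta}) gives $\cR(f)\ge H(0)^2$ for every profile. This is impossible, since $H(0)$ can be arbitrarily large.

Hence $2c>\alpha$. Now $J_\eta\to1/(2c-\alpha)$ and $H_\eta^{[c]}\to H^{[c]}$ in $L^2$, and (\ref{eq:eta}) yields (\ref{eq:main}).

\paragraph{Step 2: $c(f)/f(0)$ does not depend on $f$.}
Fix a profile $H$ and a large $b$, and put $\phi(u)=H(N^au/b)/H(0)$. In this step, the constants $C$ do not depend on $b$, and sums run over $(n,N]$ with $n=\lfloor N/2\rfloor$. The function $g=b^sH(0)\eps\phi$ belongs to $\cC$ for large $N$. Define
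\[
y_n=1,\qquad y_j=(1-\bG_j)\,y_{j-1}+\langle\Gamma_j,\phi\rangle\quad(n<j\le N).
\]
Take any sequence $j=j_N\in(n,N]$. Apply Lemma~\ref{L:resp} on $(n,j]$ with this $g$ and $t_k=0$, taking $\theta'_n$ independent of $\theta_n$ with the law of $r_n$ under $g$. By (i) and Chebyshev's inequality, with probability at least $1/2$ both $\theta'_n-\theta_n$ and $\theta'_j-\theta_j$ are within $C\eps$ of $g(0)$. By (ii), it follows that $\max_j|y_j-1|\le Cb^{-s}$ for large $N$. Next,
\[
\log(y_j/y_{j-1})=-\bG_j+\langle\Gamma_j,\phi\rangle/y_{j-1}+O(v_j),
\]
and by (\ref{eq:CS}),
\begin{equation}\label{eq:near}
\sum_j\E|\Gamma_j(X)\phi(X)|\le\Big(N\sum_jv_j\Big)^{1/2}\|\phi\|_f\le Cb^{d/2}.
\end{equation}
Summing over $j$ gives
\begin{equation}\label{eq:loc}
\limsup_{N\to\infty}\Big|\sum_j\bG_j-f(0)\sum_j\int\Gamma_j(u)\phi(u)\,du\Big|\le Cb^{d/2-s}.
\end{equation}
Here we replaced $f$ by $f(0)$ on the support of $\phi$, at a cost $o(1)$ by (\ref{eq:near}).

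Let $f'$ be a second design with $\cR(f')<\infty$, and mark its quantities with primes. Then
\[
\Gamma_j(u)-\Gamma'_j(u)=(\overline\psi'_j-\overline\psi_j)\,\E[\xi\one_{G_j}(u,\xi)],\qquad
(\overline\psi'_j-\overline\psi_j)^2Q(G_j)\le\int\chi_j'^2\,dQ\le Cv'_j .
\]
By (\ref{eq:CS}), Lemma~\ref{L:rare}, Lemma~\ref{L:tame} and (\ref{eq:small}),
\[
\sum_j\int_{[-1,1]^d}|\Gamma_j-\Gamma'_j|\le C\sum_j\sqrt{v'_j\zeta_j}\le C\sqrt{N\eps^4\ell^2}\to0 .
\]
Apply (\ref{eq:loc}) to both designs and let $b\to\infty$. Since $s>d/2$, we get
\[
\frac{\sum_j\bG_j}{f(0)}-\frac{\sum_j\bG'_j}{f'(0)}\to0 .
\]
Summing over dyadic intervals shows that $\log S_N/f(0)-\log S'_N/f'(0)=o(\log N)$. Hence $c(f)/f(0)=c(f')/f'(0)$, and we take $c_0$ to be this common value.\qed

\subsection{Proof of Corollary~\ref{cor:no}}

There are designs with $c_0f(0)\le\alpha/2$, and for these $\cR(f)=\infty$. If $\cR(f_*)<\infty$, then $c_0>\alpha/(2f_*(0))$. Since $\|H^{[c]}\|\le\|H\|/c$, the denominator in (\ref{eq:main}) is at most
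\[
1+2\|H\|^2/c_0\le1+4f_*(0)\|H\|^2/\alpha .
\]
Replace $H$ by $b^sH(\cdot/b)$ with $b=f_*(0)^{-a}$. This gives $\cR(f)\ge f_*(0)^{-\alpha}H(0)^2/(1+4\|H\|^2/\alpha)$.\qed

\subsection{Proof of Proposition~\ref{prop:risk}}

All bounds below are uniform over $\Sigma(s,L)$. Write $g=r-r(0)$, $e_k=r_k-r(0)$ and $h_k=z(kf(0))^{-a}$. Let $w_k$ be the coefficient of $Y_k-r_{k-1}$ in (\ref{eq:est}), and let $\E_k$ denote expectation given the first $k-1$ observations. Then
\[
e_k=e_{k-1}+w_k\big(g(X_k)+\xi_k-e_{k-1}\big).
\]
For large $k$ we have $\E_kw_k\ge0$, while $|\E_k[w_kg(X_k)]|$, $\E_kw_k^2$ and $\E_kw_k^4$ are $O(k^{-1-\alpha/3})$. Expanding the fourth power gives
\[
\E(1+e_k^4)\le(1+Ck^{-1-\alpha/3})\,\E(1+e_{k-1}^4),
\]
so $\E e_k^4$ is bounded. By Hoeffding's inequality, $|\widehat f_k-f(0)|$ is bounded by a deterministic null sequence, except with probability $O(\exp(-k^{1/4}/C))$. Using also the continuity of $f$, and that of dilations in $L^1$, we obtain
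\[
e_k=\left(1-\frac ck\right)e_{k-1}+\frac ck\int K_{h_k}\,g+U_k+\rho_k .
\]
Here the $U_k$ are martingale differences and, with $b_k=k^{\alpha/2}(\E e_k^2)^{1/2}$,
\[
\E U_k^2=\frac{c^2\|K\|^2}{f(0)k^2h_k^d}\big(1+o(1)+O(\E e_{k-1}^2)\big),\qquad
(\E\rho_k^2)^{1/2}=o(k^{-1-\alpha/2})(1+b_{k-1}).
\]
Solve the recursion from a fixed large index, using $\prod_{k<j\le n}(1-c/j)\sim(k/n)^c$. Minkowski's inequality gives
\[
b_n\le C+\sum_{k\le n}(k/n)^{c-\alpha/2}\,o(1/k)\,(1+b_{k-1}).
\]
Since $c>\alpha/2$, the sequence $(b_n)$ is bounded. Hence the $\rho_k$ and the initial value contribute $o(n^{-\alpha/2})$ to $e_n$ in $L^2$. The martingale part has variance asymptotic to $c^2\|K\|^2/\{(2c-\alpha)f(0)nh_n^d\}$. The remaining deterministic part is $\int W(u)g(h_nu)\,du+o(h_n^s)$, by convergence of Riemann sums in $L^1(|u|^sdu)$. Its supremum over the class is $Lh_n^s\{\int|u|^s|W(u)|\,du+o(1)\}$.\qed

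\subsection{Proof of Theorem~\ref{th:exact}}

Put $\varrho=(q+1)/(q+\beta+1)$ and $\Theta=(c+1-\alpha)^2/(2c-\alpha)$. Since $1-\alpha=1/(2\beta+1)$,
\[
\Theta=\frac{(q+1)^2}{2(2\beta+1)(q-\beta)},\qquad \Phi(c)=\Theta^\alpha\varrho^{2(1-\alpha)}.
\]
Let $W_q(w)=q-\beta-qw^\beta+\beta w^q$. It decreases on $[0,1]$ to $W_q(1)=0$, and $(w^{q+1}W_q)'=w^qk_q$. Direct integration gives
\[
\int_0^1k_q=q\int_0^1W_q=\frac{q^2\beta(q-\beta)}{(\beta+1)(q+1)},\qquad
\int_0^1k_q^2=\frac{2q^2\beta^2(q-\beta)^2}{(2\beta+1)(\beta+1)},
\]
and $\int_0^1w^\beta W_q=(1-\alpha)\varrho\int_0^1W_q$. We also use, for $x,y>0$,
\begin{equation}\label{eq:amgm}
\min_{z>0}\big(xz^{-d}+yz^{2s}\big)=(x/\alpha)^\alpha\,\big(y/(1-\alpha)\big)^{1-\alpha}.
\end{equation}

\emph{Part 1.} We may assume $\cR(f)<\infty$, so that $c=c_0f(0)>\alpha/2$. Since $\varrho<1$, the function $H(u)=L(\varrho-|u|^s)\one\{|u|\le1\}$ is a profile of $\Sigma(s,L)$. Integration gives
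\[
H^{[c]}(u)=\frac{L\,k_q(|u|^d)\,\one\{|u|\le1\}}{(1-\alpha)q(q-\beta)(q+\beta+1)},\qquad
\frac{(2c-\alpha)\|H^{[c]}\|^2}{H(0)^2}=\frac{\alpha\beta\omega}{(\beta+1)\Theta}.
\]
Apply (\ref{eq:main}) to the profile $z^{-s}H(z\,\cdot)$:
\[
\frac1{\cR(f)}\le\frac{\alpha\beta\omega f(0)}{(\beta+1)\Theta}\,z^{-d}+\frac{z^{2s}}{L^2\varrho^2}.
\]
By (\ref{eq:amgm}), the minimum of the right side over $z$ is $1/\{\Phi(c)\cR_0(f)\}$.

\emph{Part 2.} For $K=K^{(c)}$, the identity $(w^{q+1}W_q)'=w^qk_q$ shows that the function $W$ of Proposition~\ref{prop:risk} is the multiple of $W_q(|u|^d)\one\{|u|\le1\}$ with integral one. It is nonnegative, and
\[
\int|u|^sW(u)\,du=(1-\alpha)\varrho,\qquad
\frac{c^2\|K\|^2}{2c-\alpha}=\frac{\alpha(\beta+1)\Theta}{\beta\omega}.
\]
Proposition~\ref{prop:risk} and (\ref{eq:amgm}) give the value $\Phi(c)\cR_0(f)$ for the best $z$.\qed

\subsection{Proof of Corollary~\ref{cor:kappa}}

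The first inequality is Theorem~\ref{th:exact} at the two ends of the interval. A finite value needs $c>\alpha/2$. So for large $\kappa$ we get $P(\kappa)\ge\Phi(\kappa\alpha/2)\sim(\alpha\kappa/4)^\alpha$.

For the upper bound, take $K$ proportional to $(1-|u|^s)_+$. Let $z_1$ minimize $\|K\|^2z^{-d}+L^2z^{2s}(\int|u|^sK)^2$; the minimum is $f(0)^\alpha\cR_0(f)$. Use (\ref{eq:rev}) with $\gamma_n=c_0/n$ and $h_n=z_1(c_0/(2n))^a$, where $c_0b_0>\alpha/2$. This is (\ref{eq:est}) with $c=c_0f(0)$ and $z=z_1(c/2)^a$. Here $\int|u|^s|W|=\frac{2c}{2c-\alpha}\int|u|^sK$, so Proposition~\ref{prop:risk} gives
\[
\frac{\cR(f)}{\cR_0(f)}\le\left(\frac{2c}{2c-\alpha}\right)^2\left(\frac c2\right)^\alpha .
\]
The supremum of this bound over $c\in[c_0b_0,\kappa c_0b_0]$ is asymptotic to $(\kappa c_0b_0/2)^\alpha$ as $\kappa\to\infty$. Finally let $c_0b_0$ decrease to $\alpha/2$.\qed

\subsection{Proof of Theorem~\ref{th:low}}

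Here $\alpha<1/2$. Put $\ell_k=\log k$ and $\tau_k=6k^{-\alpha}/\ell_k$. Set $r_0=0$ and $\psi_1=\psi_2=0$, and for $k\ge3$ define
\[
\psi_k(u,y)=
\begin{cases}
\ell_k\sign(y)\,\one\{|u|\le k^{-a}\} & \text{if }|y|\le\ell_{k-1}/4,\\
i\,\big(\tau_k-\ell_{k-1}+\ell_k\one\{|u|^d>1/\ell_k\}\big) & \text{if }|y+i\ell_{k-1}|\le\ell_{k-1}/4,\ i=\pm1,\\
y & \text{otherwise.}
\end{cases}
\]
We call these rule $0$, rule $i$ and the reset. Rule $0$ stores the sign of a useful residual as an offset $\pm\ell_k$. Rule $i$ makes small steps in that direction, for a waiting time inversely proportional to $f(0)$, and then removes the offset.

Fix a design. Let
\[
p_k=\PP(|X|^d\le1/\ell_k)\sim\omega f(0)/\ell_k,\qquad \pi_k=\PP(|X|\le k^{-a})\sim\omega f(0)k^{\alpha-1},
\]
and $\delta_k=\sum_{j>k}\tau_j\prod_{k<m<j}(1-p_m)$. Then
\[
\delta_{k-1}=\tau_k+(1-p_k)\delta_k,\qquad \delta_k\sim\tau_k/p_k,\qquad \pi_k\delta_k\sim6/k .
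\]
Let $e_k=r_k-r(0)$, and let $i_k\in\{-1,0,1\}$ minimize $|e_k-i_k\ell_k|$. Define
\[
x_k=e_k-i_k\ell_k+i_k\delta_k,\qquad V_k=\cosh x_k-1,\qquad \Psi_k=V_k+b_k|i_k|(1+V_k),
\]
where $b_k=Ck^{-2\alpha}$ is chosen so that $b_k\ge4\delta_k^2$. All bounds below hold for large $k$, uniformly over the class.

\emph{Reduction to an ideal step.} The ideal step applies rule $i_{k-1}$ whatever the residual, and takes as the new $i_k$ the sign of the offset that this rule leaves. Let $\Psi_k^*$ be the resulting value of $\Psi_k$.

Suppose that $|Y_k-r(0)|\le\ell_{k-1}/16$. Then the algorithm either makes the ideal step or resets. A reset needs $|e_{k-1}-i_{k-1}\ell_{k-1}|\ge3\ell_{k-1}/16$, and it yields $i_k=0$ and $|x_k|\le\ell_{k-1}/16$. So $\Psi_k\le\Psi_k^*$ in both cases. We always have $|e_k|\le C(\ell_k+|\xi_k|)$. By the Gaussian tail, the complementary event has probability $O(k^{-3})$ and contributes $O(k^{-3})$ to $\E\Psi_k$. Thus $\E\Psi_k\le\E\Psi_k^*+O(k^{-3})$.

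\emph{Drift of the ideal step.} Write $x=x_{k-1}$ and $V=V_{k-1}$, and let $\E_k$ denote expectation given the past. We use $\cosh(x+t)\le\cosh x+t\sinh x+t^2\cosh x$ for $|t|\le1$.

If $i_{k-1}\ne0$, the increment of $x$ is centred, is at most $\delta_k$ in size, and has variance at most $p_k\delta_k^2$. Since $\delta_k=o(p_k)$ and $kp_kb_k\to\infty$,
\[
\E_k\Psi_k^*\le V+b_k(1+V)\left\{\frac{p_k}4+(1-p_k)e^{\delta_k}\right\}\le\Psi_{k-1}-\frac{p_kb_k}2(1+V)\le\left(1-\frac1k\right)\Psi_{k-1}.
\]

If $i_{k-1}=0$, then $x$ moves by $\delta_k\sign(Y_k-r_{k-1})$ when $|X_k|\le k^{-a}$, and stays fixed otherwise. Given $|X_k|\le k^{-a}$, this sign has mean $-\sign(x)\PP(|\xi|\le|x|)+O(k^{-\alpha/2})$. Moreover $|\sinh x|\,\PP(|\xi|\le|x|)\ge2V/3$ and $|\sinh x|\le V+\sqrt{2V}$. Hence
\[
\E_k\Psi_k^*\le\left(1-\frac3k\right)V+Ck^{-1-\alpha/2}\big(V+\sqrt V\big)+Ck^{-1-\alpha}(1+V)\le\left(1-\frac1k\right)\Psi_{k-1}+Ck^{-1-\alpha}.
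\]

\emph{Conclusion.} These bounds give $\E\Psi_k=O(k^{-\alpha})$. Also
\[
\PP(i_k\ne0)\le(1-p_k)\,\PP(i_{k-1}\ne0)+\pi_k+O(k^{-3}),
\]
so $\PP(i_k\ne0)=O(k^{\alpha-1}\ell_k)$. Since $x_k^2\le2V_k$,
\[
\E e_k^2\le4\E V_k+2\ell_k^2\,\PP(i_k\ne0)=O\big(k^{-\alpha}+k^{\alpha-1}\ell_k^3\big).
\]
This is $O(k^{-\alpha})$ because $\alpha<1/2$.\qed

\subsection{Proof of Theorem~\ref{th:RM}}

Put $r_n=\lambda x_n$ and $Y_n=\lambda x^*+\xi_n$. Then (\ref{eq:RM}) is the recursion (\ref{eq:rec}) with update functions $\lambda\psi_n$ and no covariate. Section~\ref{sec:lemmas} and Step~1 of Section~\ref{sec:gain} apply word for word with $d=0$, $\alpha=1$ and $f(0)=1$. The profiles are now the positive constants, with $H_N=\|H\|=H$ and $H^{[c]}=H/c$. So if $\cR(\lambda)<\infty$, the exponent $c=c(\lambda)$ exceeds $1/2$, and letting $H\to\infty$ in (\ref{eq:main}) gives $\cR(\lambda)\ge c^2/(2c-1)$.

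The same sets $G_k$ serve for all slopes, so $\bG_k$ is proportional to $\lambda$. Hence $c(\lambda)=c_0\lambda$ for all $\lambda$ with $\cR(\lambda)<\infty$. This proves the lower bound.

The steps $\psi_n(y)=c_0y/n$ give equality when $c_0\lambda>1/2$, by solving the linear recursion for the mean squared error \citep{Chu54}. Finally, $(2c-1)/c^2=1-(1-1/c)^2$. The smallest possible maximum of $|1-1/(c_0\lambda)|$ over $[\lambda_0,\kappa\lambda_0]$ is $(\kappa-1)/(\kappa+1)$, which gives the value $(\kappa+1)^2/(4\kappa)$.\qed

\end{document}
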